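# Midpoint Ranking: Robust Voting with Quadratically Fewer Votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modal ranking rule recovers a true ranking of $m$ alternatives under every noise model that is monotone with respect to some metric, but it may need on the order of $m!$ votes. We ask whether this cost is unavoidable when the noise does not depend on the names of the alternatives. It is not. The *midpoint rule*, which selects the most frequent midpoint of two votes, is accurate in the limit for all such noise. For almost every neutral metric, it needs only about $\sqrt{m!}$ votes under every monotone noise model that is bounded away from uniform. For noise of any fixed shape and a random neutral metric, we determine the number of votes needed by the best possible rule, including the leading constant, and show that the midpoint rule attains it. For worst-case neutral noise with a constant margin, the optimal exponent is $2/3$ instead of $1/2$.

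## 1. Introduction

Suppose that the members of a crowd submit noisy copies of a true ranking, and that we know little about how they err. Caragiannis, Procaccia, and Shah (2014) call a noise model *reasonable* if, under some metric, rankings closer to the truth are more likely. They prove that the *modal ranking* rule, which returns the most frequent vote, eventually finds the truth under every reasonable model. They also prove that no other rule in a large family does so.

The wait can be long. The modal ranking rule cannot succeed until some voter gets the entire ranking right. When the noise is diffuse, this takes on the order of $m!$ votes, and the uniqueness theorem suggests that a robust rule has no way around it.

However, the metrics that force uniqueness are built from the profile at hand, and they depend on the names of the alternatives. The Kendall tau, footrule, Hamming, Cayley, and Ulam distances do not, and neither do their position-weighted variants. These metrics are *neutral*. This leads to our question:

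> *If all we know about the noise is that it is reasonable and neutral, can we find the true ranking before any voter has reported it?*

### 1.1 Overview of Results

We can, by using a property of metrics that the modal ranking rule ignores: $d(x,y)=d(y,x)$. Together with neutrality, it implies that every vote is exactly as likely as its *mirror image* in the ground truth. Hence two incorrect votes can point to the truth, which lies midway between them. The *midpoint rule* counts these coincidences. Write $N=m!$.

Theorem 1 in Section 3 states that the midpoint rule is accurate in the limit for every neutral reasonable noise model. Theorem 2 in Section 4 bounds the number of votes it needs. For almost every neutral metric, $O(\sqrt N\log N)$ votes suffice under *every* monotone noise model that is bounded away from uniform. The rule knows neither the metric nor the model.

Our main result is Theorem 3 in Section 5. Let the probability of a vote be proportional to a fixed decreasing function of its distance from the truth, under a random neutral metric. Then there is a sharp threshold at
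$$n^*=\sqrt{\frac{2N\ln N}{(1+v)\ln(1+v)-v}}$$
votes, where $v$ is the limiting $\chi^2$-divergence of the noise from uniform. The midpoint rule succeeds above the threshold, and every rule fails below it. The modal ranking rule needs $\Omega(N)$ votes, and so does every rule if neutrality is dropped.

Theorem 4 in Section 6 treats arbitrary neutral metrics. If the vote distribution is bounded away from all those that another ground truth could produce, then the optimal number of votes in the worst case is $N^{2/3}$, up to a logarithmic factor.

### 1.2 Related Work

Monotone noise and accuracy in the limit were introduced by Caragiannis, Procaccia, and Shah (2013), who analyzed classical rules under restricted families of metrics. The closest work to ours is their paper on modal ranking (Caragiannis et al., 2014), which does not consider rates of convergence. Caragiannis, Kaklamanis, Karanikolas, and Krimpas (2020) prove an analogous uniqueness theorem for committee elections, and note that it needs metrics that depend on the alternatives. We know of no earlier rule that uses $o(N)$ votes for a typical unknown neutral metric.

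It is classical that a permutation and its inverse are equally far from the identity under an invariant metric (see Diaconis, 1988). On the real line, centers of symmetry have long been estimated from pairwise midpoints (Hodges & Lehmann, 1963), or by comparing a sample with its reflection (Schuster & Narvarte, 1973). Our rule borrows these ideas. Compton and Valiant (2025) use random symmetric densities to prove lower bounds for location estimation. Unlike on the line, a distribution over rankings can have many centers of symmetry, and two rankings can have many midpoints or none.

On the technical side, counting collisions and bounding the likelihood of a random perturbation are standard in uniformity testing (Goldreich & Ron, 2000; Paninski, 2008). Theorem 4 is proved by reductions to and from closeness testing (Valiant, 2011; Chan, Diakonikolas, Valiant, & Valiant, 2014). Lemma 3 adapts the usual proof of Cheeger's inequality (see Sinclair & Jerrum, 1989).

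## 2. Preliminaries

The alternatives are $1,\dots,m$, where $m\ge3$. A *ranking* is a permutation $x$ that places alternative $x(i)$ in position $i$. There are $N=m!$ rankings, and $e$ denotes the identity. Renaming the alternatives by $\rho$ turns $x$ into $\rho x$. A *rule* maps each profile of votes $\pi=(X_1,\dots,X_n)$ to a possibly random ranking. Asymptotic notation and the phrase "with high probability" refer to $m\to\infty$.

**Noise models.** A noise model $G$ specifies a distribution $G_\sigma$ for every ground truth $\sigma$, from which the votes are drawn independently. For a metric $d$, the model is *$d$-monotone* if
$$G_\sigma(x)\ge G_\sigma(y)\iff d(x,\sigma)\le d(y,\sigma).$$
It is *reasonable* if it is $d$-monotone for some $d$. A model is *neutral* if $G_{\rho\sigma}(\rho x)=G_\sigma(x)$ always holds, and a metric is neutral if $d(\rho x,\rho y)=d(x,y)$ always holds.

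**Robust rules.** A rule is *accurate in the limit* for $G$ if, for every ground truth, its probability of returning that ground truth tends to $1$ as $n\to\infty$. It is *monotone-robust* with respect to $d$ if this holds for all $d$-monotone models.

**Signal.** Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^N$. For a distribution $p$ we write $f=p-1/N$, and call $v(p)=N\|f\|^2$ the *signal* of $p$. This is the $\chi^2$-divergence of $p$ from uniform, and $\|p\|^2=(1+v(p))/N$. Total variation distance $\delta$ from uniform implies $v(p)\ge4\delta^2$.

**Random neutral metrics.** A *block* is a set $\{x,x^{-1}\}$ with $x\ne e$. A neutral metric is determined by the distances of the blocks from $e$, and only their order affects monotonicity. A *random neutral metric* gives each block $c$ an independent uniform label $U_c\in[0,1]$, and sets $d(x,y)=1+U_c$ when $x^{-1}y\in c$. The triangle inequality holds because all nonzero distances lie in $[1,2]$. All orders of the blocks are equally likely, and "almost every neutral metric" refers to this distribution.

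## 3. The Midpoint Rule is Robust to Neutral Noise

**Definition 1** (Midpoints)**.** The *mirror image* of $x$ in $\sigma$ is $R_\sigma x=\sigma x^{-1}\sigma$. We call $\sigma$ a *midpoint* of $x$ and $y$ if $y=R_\sigma x$. A distribution $p$ is *centered at* $\sigma$ if $p\circ R_\sigma=p$ and $\sigma$ is the unique mode of $p$.

In words, $\sigma$ is a midpoint if the rearrangement of positions that turns $x$ into $\sigma$ also turns $\sigma$ into $y$. For example, $123$ is a midpoint of $231$ and $312$. The map $R_\sigma$ is an involution that fixes $\sigma$. Since $R_{\rho\sigma}(\rho x)=\rho R_\sigma x$, we may rename the alternatives so that the ground truth is $e$ whenever convenient.

**Lemma 1.** *For a distribution $p$ and a ranking $\sigma$, the following are equivalent.*

1. *$p=G_\sigma$ for a neutral reasonable model $G$.*
2. *$p=G_\sigma$ for a model $G$ that is monotone with respect to a neutral metric.*
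3. *$p$ is centered at $\sigma$.*

*Proof.* Let $\sigma=e$. Under either of the first two conditions, $e$ is the unique mode. Under the second, $d(x,e)=d(e,x^{-1})$ gives $p(x)=p(x^{-1})$.

Under the first condition, let $G$ be $d$-monotone and suppose that $p(x)>p(x^{-1})$. Neutrality gives $G_{x^k}(x^{k+1})>G_{x^k}(x^{k-1})$ for every $k$. The periodic sequence $d(x^k,x^{k+1})$ is then strictly decreasing, which is impossible.

Conversely, let $p$ be centered at $e$. Setting $d(x,y)=2-p(x^{-1}y)$ for $x\neq y$ defines a neutral metric. The model $G_\tau(x)=p(\tau^{-1}x)$ is neutral and $d$-monotone. ■ (Proof of Lemma 1)

**Definition 2** (Midpoint Rule)**.** Every unordered pair of voters gives one point to each midpoint of its two votes. A pair whose votes agree gives one bonus point to that vote. The *midpoint rule* returns a ranking $\sigma$ with the highest total score $S(\sigma)$, breaking ties arbitrarily.

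The bonus point serves to separate the truth from other centers of symmetry.

**Theorem 1.** *The midpoint rule is accurate in the limit for every neutral reasonable noise model, and is monotone-robust with respect to every neutral metric.*

*Proof.* By Lemma 1, we may assume that the vote distribution $p$ is centered at $e$. The expected number of points that one pair gives to $a$ is
$$\sum_xp(x)p(R_ax)+p(a)^2=\|p\|^2-\tfrac12\|p-p\circ R_a\|^2+p(a)^2 .$$
Hence the expected lead of $e$ over $a\ne e$, per pair, is
$$\Delta(a)=\tfrac12\|p-p\circ R_a\|^2+p(e)^2-p(a)^2>0. \tag{1}$$
Disjoint pairs are independent, so $S(a)/\binom n2$ has variance $O(1/n)$ for every $a$. Chebyshev's inequality completes the proof. ■ (Proof of Theorem 1)

The next lemma, proved in the appendix, turns an expected lead into a number of votes.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $p$ be centered at $e$ with $\|f\|\ge1/N$, and let $\gamma\in(0,1]$ and $\varepsilon\in(0,1/2)$. If*
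$$n\ge C\ln(N/\varepsilon)\,\frac{\|p\|}{\gamma^2\|f\|^2},$$
*then with probability at least $1-\varepsilon$, every $a$ with $\Delta(a)\ge\gamma\|f\|^2$ has $S(a)<S(e)$.*

**Example.** Consider the Mallows model $p(x)\propto\varphi^{\ell(x)}$, where $\ell$ counts inversions and $\varphi\in(0,1)$ is fixed. Its normalizing constant is $\prod_{i\le m}\frac{1-\varphi^i}{1-\varphi}$. The modal ranking rule therefore needs $\Omega((1-\varphi)^{-m})$ votes, even to find the truth up to reversal. We claim that the midpoint rule does this with
$$O\!\left(\frac{\ln N}{\|p\|}\right)=O\!\left(m\log m\,\Big(\frac{1+\varphi}{1-\varphi}\Big)^{m/2}\right)$$
votes. For $\varphi=0.9$, the base of the exponential drops from $10$ to about $4.4$.

To see this, let $a$ be neither $e$ nor its reversal. For some $i$, the number $a^{-1}(i+1)$ is not between $a^{-1}(i)$ and $a^{-1}(i+2)$. Let $Y$ be the group of permutations of $\{i,i+1,i+2\}$, and fix $x$. As $y$ ranges over $Y$, the ranking $axya$ ranges over the rearrangements of $axa$ in the positions $a^{-1}(i),a^{-1}(i+1),a^{-1}(i+2)$. Choose $y$ so that these three entries increase from left to right.

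Exchanging the outer two entries adds at least three inversions. It also replaces $y$ by $ys$ for an adjacent transposition $s\in Y$, which changes $\ell(xy)$ by only one. Thus every coset $xY$ contains some $z$ with $\ell(aza)\ne\ell(z)$, and so $|p(z)-p(aza)|\ge(1-\varphi)p(z)$. Probabilities within a coset differ by a factor of at most $\varphi^{-3}$. Hence
$$\Delta(a)\ge\tfrac12\sum_z(p(z)-p(aza))^2\ge\tfrac1{12}(1-\varphi)^2\varphi^6\|p\|^2 .$$
Here $\|f\|=(1-o(1))\|p\|$, so Lemma 2 gives the claim.

## 4. How Many Votes Does the Midpoint Rule Need?

We now identify a property of the metric that controls all of its monotone noise models at once. For $a\neq e$, let $\Gamma_a$ be the graph on the rankings whose edges are the two-element orbits of $R_a$, together with $\{e,a\}$. Its degrees are at most $2$. A *ball* is a set $\{x:d(x,e)\le t\}$ with $t\ge0$.

**Definition 3** (Expansion)**.** Let $0<h\le1$. A neutral metric is *$h$-expanding* if, for every $a\ne e$ and every ball $B$ with $|B|\le N-\sqrt N$, at least $h\min(|B|,N-|B|)$ edges of $\Gamma_a$ leave $B$.

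**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d$ be $h$-expanding, let $G$ be $d$-monotone, and let the ground truth $\sigma^*$ satisfy $v=v(G_{\sigma^*})\ge16/\sqrt N$. For $\varepsilon\in(0,1/2)$, the midpoint rule returns $\sigma^*$ with probability at least $1-\varepsilon$ whenever*
$$n\ge\frac{C}{h^4}\cdot\frac{\sqrt{N(1+v)}}{v}\cdot\ln\frac N\varepsilon .$$
*Moreover, a random neutral metric is $\frac1{100}$-expanding with high probability.*

Since $\|p\|/\|f\|^2=\sqrt{N(1+v)}/v$, the theorem follows from Lemma 2 and the next two lemmas.

**Lemma 3.** *If $d$ is $h$-expanding, $G$ is $d$-monotone, and $p=G_e$ has $v(p)\ge16/\sqrt N$, then $\Delta(a)\ge h^2\|f\|^2/16$ for all $a\ne e$.*

*Proof.* Let $\mathcal E(g)=\sum(g(x)-g(y))^2$, where the sum is over the edges $\{x,y\}$ of $\Gamma_a$. Since $p(e)^2-p(a)^2\ge(p(e)-p(a))^2$, Equation (1) gives $\Delta(a)\ge\mathcal E(p)$.

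Let $\theta$ be the $\lceil\sqrt N\rceil$-th smallest entry of $p$, and let $p'=\max(p,\theta)$. Then $\theta\le2/N$, so $\|p'-p\|^2\le4N^{-3/2}\le\|f\|^2/4$. Let $\mu$ be a median of the entries of $p'$, and let $g_+$ and $g_-$ be the positive and negative parts of $p'-\mu$. Using $\|p-\mu\|\ge\|f\|$, we have
$$\mathcal E(p)\ge\mathcal E(p')\ge\mathcal E(g_+)+\mathcal E(g_-),\qquad \|g_+\|^2+\|g_-\|^2=\|p'-\mu\|^2\ge\|f\|^2/4 .$$

Take $g\in\{g_+,g_-\}$ and $t\ge0$. The set $\{g^2>t\}$ has at most $N/2$ elements. If it is nonempty, then either it or its complement is a ball of size at most $N-\sqrt N$. Applying Definition 3, integrating over $t$, and using the Cauchy–Schwarz inequality, we get
$$h\|g\|^2\le\sum_{\{x,y\}\in\Gamma_a}|g(x)^2-g(y)^2|\le2\|g\|\sqrt{\mathcal E(g)} .$$
Thus $\mathcal E(g)\ge h^2\|g\|^2/4$. Adding the bounds for $g_+$ and $g_-$ proves the lemma. ■ (Proof of Lemma 3)

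Call $x$ *exceptional for* $a$ if $x=e$ or $R_ax\in\{e,x,x^{-1}\}$. For every other $x$, the rankings $x$ and $R_ax$ lie in two different blocks. Lemma 5 in the appendix shows that, for large $m$, at most $m^{-s/3}N$ rankings are exceptional for a permutation that moves $s\ge2$ points.

**Lemma 4.** *A random neutral metric is $\frac1{100}$-expanding with high probability.*

*Proof.* Let $B(u)$ be the ball of radius $1+u$. Let $B_k$ consist of $e$ and the $k$ blocks with the smallest labels. We distinguish three ranges of sizes.

**Large balls.** Fix $a\ne e$. At least $0.45N$ orbits of $R_a$ join two different blocks, and each block meets at most two orbits. We can therefore greedily select at least $N/7$ of these orbits so that no two meet the same block.

Let $u\in[N^{-3/4}/2,\,1/2]$ be a power of $2$. Independently and with probability $u$, each selected orbit has one label at most $u$ and the other above $1/2$. By Chernoff bounds, except with probability $\exp(-\Omega(N^{1/4}))$, there are at least $Nu/8$ such orbits and $|B(u)|\le2Nu$. With high probability, this holds for all $a$ and all such $u$.

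Now take any $u\in[N^{-3/4},1/2]$. Rounding $u$ down and up to powers of $2$ shows that at least $Nu/16$ edges leave $B(u)$, while $|B(u)|\le4Nu$. The same argument with the labels $1-U_c$ applies to the complement of $B(1-u)$. All these balls therefore satisfy Definition 3 with $h=1/64$.

Every remaining ball either contains or omits at most $4N^{1/4}$ rankings. Those of the second kind are excluded by Definition 3.

**Medium balls.** Let $48\le k\le4N^{1/4}$, and let $a$ move $s\ge2$ points. Two distinct blocks are *neighbors* if an orbit of $R_a$ meets both. Reveal the blocks in increasing order of label. Call a block *bad* if it contains an exceptional ranking or is a neighbor of an earlier block.

There are at least $(N-1)/2$ blocks. Given the past, each of the first $k$ blocks is therefore bad with probability at most
$$\frac{m^{-s/3}N+2k}{(N-1)/2-k}\le m^{-s/4}$$
for large $m$. So at least $k/6$ of them are bad with probability at most $(2m^{-s/24})^k$. At most $m^s$ permutations move exactly $s$ points, and
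$$\sum_{s\ge2}m^s\sum_{k\ge48}(2m^{-s/24})^k=O\Big(\sum_{s\ge2}m^{-s}\Big)=o(1).$$

With high probability, then, fewer than $k/6$ of the first $k$ blocks are bad, for all $a$ and $k$. Discard these blocks and their neighbors. At least $k/2$ blocks of $B_k$ remain, and $R_a$ maps each of them outside $B_k$. This suffices because $|B_k|\le2k+1$.

**Small balls.** If $k\le47$, then $|B_k|\le95$ and one leaving edge suffices. If no edge of $\Gamma_a$ leaves $B_k$, then both $a$ and $R_ae=a^2$ belong to $B_{47}$. When $a$ has order greater than $3$, these lie in different blocks, so the event has probability $O(N^{-2})$. At most $3N/m$ permutations have order $2$ or $3$, since their cycle through $1$ has length at most $3$. Each of them lies in $B_{47}$ with probability $O(1/N)$. The total probability is $o(1)$. ■ (Proof of Lemma 4)

## 5. The Midpoint Rule is Optimal for Typical Metrics

Fix a strictly decreasing function $\psi:[0,2]\to(0,\infty)$, the *shape* of the noise. Each metric $d$ with values in $[0,2]$ then gives a $d$-monotone model
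$$G_\sigma(x)\propto\psi(d(x,\sigma)).$$
An exponential shape gives the Mallows model of $d$. Scale $\psi$ so that $W=\psi(1+U)$ has mean $1$ when $U$ is uniform on $[0,1]$. Let $v>0$ be the variance of $W$, and define
$$H(v)=(1+v)\ln(1+v)-v,\qquad n^*=\sqrt{2N\ln N/H(v)} .$$

**Theorem 3.** *Fix a shape $\psi$ and $\eta\in(0,1)$. Draw a random neutral metric, an independent uniformly random ground truth, and then $n\geq1$ votes.*

*(a) If $n\ge(1+\eta)n^*$, the midpoint rule returns the ground truth with probability $1-o(1)$.*

*(b) If $n\le(1-\eta)n^*$, every rule returns the ground truth with probability $o(1)$.*

*(c) A rule that always returns one of the votes, such as the modal ranking rule, succeeds with probability $O(n/N)$. The same bound holds for every rule if all $\binom N2$ distances are instead drawn independently and uniformly from $[1,2]$.*

Two remarks precede the proof. First, the rules in parts (b) and (c) may depend on $\psi$ and need not be anonymous or neutral, but they do not see the metric. Second, the proof explains why midpoints are the right statistic. Once the metric is averaged out, our bound on the likelihood of $\sigma$ depends on $\sigma$ only through the number of pairs of votes with midpoint $\sigma$.

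*Proof of Theorem 3.* Every ranking has probability at most $\kappa/N$, where $\kappa=\psi(0)/\psi(2)$. Let $\lambda=n^2/(2N)$. Let $T_\sigma$ count the pairs of voters whose votes have midpoint $\sigma$, and let $D$ count the pairs whose votes agree. In Steps 1 and 2, we take the ground truth to be $e$.

**Step 1: Typical behavior.** Write $W_x=\psi(d(x,e))$ and $Z=\sum_xW_x$, so that $p(x)=W_x/Z$. With high probability,
$$|Z-N|\le\sqrt N(\ln N)^{1/4},\qquad\sum_xW_x^2=(1+v+o(1))N,\qquad\sum_xW_xW_{R_ax}=(1+o(1))N,$$
where the last estimate is uniform over $a\ne e$. The first two follow from Chebyshev's inequality. In the third, every non-exceptional term has mean $1$, and each label affects the sum by $O(1)$. McDiarmid's inequality bounds the probability of a deviation of $N^{2/3}$ by $\exp(-\Omega(N^{1/3}))$, which allows a union bound over $a$.

Call $d$ *regular* if these estimates hold. In that case,
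$$\|p\|^2=\frac{1+v+o(1)}N,\qquad\sum_xp(x)p(R_ax)=\frac{1+o(1)}N\quad(a\neq e). \tag{2}$$
Suppose also that $\lambda\to\infty$ and $n\le\sqrt N\ln^2N$. Both $T_e$ and $D$ have mean $\binom n2\|p\|^2$ and variance $O(\lambda+n^3/N^2)=O(\lambda)$. Hence, with high probability,
$$T_e=(1+v+o(1))\lambda,\qquad D=(1+v+o(1))\lambda. \tag{3}$$

**Step 2: Part (a).** Theorem 2 with $\varepsilon=1/N$ covers $n>\sqrt N\ln^2N$. Assume that $n\le\sqrt N\ln^2N$, and fix a regular $d$. Choose $v'\in(0,v)$ with $(1+\eta)^2H(v')>H(v)$.

For $a\ne e$, let $T'_a$ be the largest number of *disjoint* pairs of voters whose votes have midpoint $a$. There are at least $\binom{T'_a}j$ sets of $j$ such disjoint pairs. By (2), the expected number of these sets is at most $((1+o(1))\lambda)^j/j!$. The binomial theorem gives $\mathbb E(1+v')^{T'_a}\le\exp((v'+o(1))\lambda)$. By Markov's inequality,
$$\Pr[T'_a\ge(1+v')\lambda]\le\exp\big(-(H(v')-o(1))\lambda\big)=o(1/N).$$

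It remains to compare $S(a)$ with $T'_a$. The probability that some ranking is cast three times is $O(n^3/N^2)=o(1)$. For a given $a$, the probability that three orbits of $R_a$ each receive at least three votes is $O((n^3/N^2)^3)=o(1/N)$. We may therefore exclude these events for all $a$.

An orbit with at most two votes contributes equally to $T_a$ and $T'_a$. There are at most two other orbits, each with at most four votes, and $a$ has at most one bonus point. Thus $S(a)\le T'_a+13$. Together with (3), this shows that with high probability, every $a\ne e$ satisfies
$$S(a)\le(1+v')\lambda+13<T_e\le S(e).$$

**Step 3: The likelihood.** A rule can ignore votes, so for part (b) we may take $n=\lfloor(1-\eta)n^*\rfloor$. Choose $v''>v$ such that
$$(1-\eta)^2\big[(1+v'')\ln(1+v)-v\big]<H(v). \tag{4}$$
Call a profile *$\sigma$-typical* if:

- $\sigma$ is not cast, and no orbit of $R_\sigma$ receives three or more votes;
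- at most $n/m$ votes are fixed points of $R_\sigma$; and
- $T_\sigma$ and $D$ are at most $(1+v'')\lambda$.

When the ground truth is $\sigma$, the profile is $\sigma$-typical with high probability. The first condition fails with probability $O(n/N+n^3/N^2)$. The second follows from Lemma 5 and Markov's inequality, and the third from (3).

Let $\Lambda_\sigma(\pi)$ be the probability, given ground truth $\sigma$, that $d$ is regular and the profile is $\pi$. We claim that, uniformly over $\sigma$-typical profiles,
$$\Lambda_\sigma(\pi)\le N^{-n}(1+v)^{D+T_\sigma}\exp(-2v\lambda+o(\lambda)). \tag{5}$$

By neutrality, it suffices to prove this for $\sigma=e$. Put $t=n/N$. For regular $d$, we have $Z^{-n}=N^{-n}\exp(-t(Z-N)+o(1))$. Substitute this into $\prod_ip(X_i)$, and then drop the restriction to regular $d$. The blocks are independent and $t(W_e-1)=o(1)$, so
$$\Lambda_e(\pi)\le(1+o(1))N^{-n}\prod_c\mathbb E\big[W^{j_c}\exp(-|c|t(W-1))\big],$$
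where $j_c\in\{0,1,2\}$ is the number of votes in block $c$. Since $W$ is bounded, Taylor expansion shows that the factor for $c$ equals
$$\begin{cases}\exp\big(|c|^2t^2v/2+O(t^3)\big)&\text{if }j_c=0,\\ \exp\big(-|c|tv+O(t^2)\big)&\text{if }j_c=1,\\ (1+v)\exp(O(t))&\text{if }j_c=2.\end{cases}$$

We have $\sum_c|c|^2/2\le N$ and $Nt^2=2\lambda$, so the empty blocks contribute at most $\exp(2v\lambda+o(1))$. All but $o(n)$ votes are alone in a block of size two, so the blocks with one vote contribute $\exp(-4v\lambda+o(\lambda))$. At most $D+T_e=O(\lambda)$ blocks have two votes. Multiplying these contributions proves (5).

**Step 4: Part (b).** If no ranking is cast three times, then the $D$ agreeing pairs are disjoint, and $\binom Dj$ counts the sets of $j$ disjoint agreeing pairs. Summing over such profiles gives
$$\sum_\pi N^{-n}(1+v)^D\le\sum_{j\ge0}\frac{v^j}{j!}\left(\binom n2\frac1N\right)^j\le\exp(v\lambda). \tag{6}$$
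The success probability of a rule $F$ is at most
$$o(1)+\frac1N\sum_\pi\ \sum_{\sigma:\ \pi\text{ is }\sigma\text{-typical}}\Lambda_\sigma(\pi)\Pr[F(\pi)=\sigma].$$
Apply (5) with $T_\sigma\le(1+v'')\lambda$, use $\sum_\sigma\Pr[F(\pi)=\sigma]=1$, and then apply (6). The result is at most
$$o(1)+\frac1N\exp\Big(\lambda\big[(1+v'')\ln(1+v)-v+o(1)\big]\Big).$$
This is $o(1)$ by (4), because $\lambda\le(1-\eta)^2\ln N/H(v)$.

**Step 5: Part (c).** The ground truth is cast with probability at most $\kappa n/N$, which proves the first claim. With independent distances, the law of the metric is invariant under all $N!$ permutations of the set of rankings. Given the profile, all uncast rankings are therefore equally likely to be the truth. For $n\le N/2$, every rule succeeds with probability at most $\kappa n/N+1/(N-n)=O(n/N)$. For larger $n$, the bound is trivial. ■ (Proof of Theorem 3)

## 6. Worst-Case Metrics Need More Votes

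No number of votes suffices for all neutral reasonable models at once, because distributions centered at different rankings can be arbitrarily close. We therefore measure this closeness. The *margin* of a distribution centered at $\sigma^*$ is the infimum of its total variation distances to distributions centered at other rankings.

**Theorem 4.** *Fix $\delta\in(0,1/20]$. Consider the smallest $n$ for which some rule, given $n$ votes, returns the ground truth with probability at least $2/3$ under every neutral reasonable model with margin at least $\delta$. This number is $\Omega(N^{2/3})$ and $O(N^{2/3}\log N)$. For large $m$, no value of $n$ suffices for the modal ranking rule with uniformly random tie-breaking.*

*Proof.* We use Theorem 1 of Chan et al. (2014). Fix $\alpha\in(0,1)$, and let $P$ and $Q$ be unknown distributions on $K$ points. Then $\Theta(K^{2/3})$ samples are necessary and sufficient to distinguish $P=Q$ from $\|P-Q\|_1\ge\alpha$ with probability $2/3$.

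**Upper bound.** Let $p$ be centered at $\sigma^*$ with margin at least $\delta$. We claim that every $\tau\ne\sigma^*$ satisfies
$$\|p-p\circ R_\tau\|_1\ge\delta\quad\text{or}\quad p(\sigma^*)-p(\tau)\ge\delta/2. \tag{7}$$
Otherwise, take $(p+p\circ R_\tau)/2$, add mass $\delta/2$ at $\tau$, and normalize. The result is centered at $\tau$ and lies within total variation distance $\delta/4+\delta/2$ of $p$, a contradiction.

For each $\tau$, test whether $p=p\circ R_\tau$, using half of the votes and the mirror images of the other half. Repeating each test $O(\log N)$ times reduces its error to $1/(10N)$. Return the most frequent ranking among those that pass. With probability at least $9/10$, the truth passes and every $\tau$ satisfying the first alternative in (7) fails. By Hoeffding's inequality, with high probability all remaining $\tau\neq\sigma^*$ are cast less often than the truth.

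**Lower bound.** Let $a$ be a transposition. The involutions $R_e$ and $R_a$ commute, and both fix $e$ and $a$. An orbit of the group they generate has four elements, unless its members are fixed by $R_e$ or exceptional for $a$. By Lemma 5, for large $m$ there are $K\ge N/5$ orbits of size four. Choose representatives $x_1,\dots,x_K$.

Given distributions $P,Q$ on $\{1,\dots,K\}$ and $b\in\{e,a\}$, let $p_b$ assign

- probability $1/3$ to each of $e$ and $a$;
- probability $P(k)/12$ to each of $x_k$ and $R_bx_k$; and
- probability $Q(k)/12$ to each of the other two members of the orbit of $x_k$.

Then $p_b\circ R_b=p_b$, and a vote from $p_b$ can be simulated with at most one sample from $P$ or $Q$.

Suppose that $\|P-Q\|_1\ge16\delta$, and let $b'$ be the other member of $\{e,a\}$. We have $\|p_b-p_b\circ R_{b'}\|_1=\|P-Q\|_1/3$. Hence every distribution centered at $b'$ is at total variation distance at least $4\delta/3$ from $p_b$. Every distribution with its mode outside $\{e,a\}$ is at distance at least $(1/3-1/12)/2=1/8$.

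Mixing an arbitrarily small point mass at $b$ into $p_b$ therefore gives a distribution centered at $b$ with margin at least $\delta$. By Lemma 1 and continuity, a rule as in the theorem returns $b$ with probability at least $2/3$ on $n$ votes from $p_b$.

If instead $P=Q$, then $p_e=p_a$, and the rule guesses a uniformly random $b$ with probability at most $1/2$. A constant number of repetitions thus distinguishes the two cases with $O(n)$ samples. Hence $n=\Omega(N^{2/3})$.

Finally, $p_b(e)=p_b(a)$, so the modal ranking rule returns $b$ with probability at most $1/2$ under $p_b$, for every $n$. By the same continuity argument, it cannot meet the requirement. ■ (Proof of Theorem 4)

## 7. Discussion

Neutral reasonable noise marks the ground truth in two ways, as a mode and as a center of symmetry. Lemma 1 shows that it guarantees nothing else. The modal ranking rule reads only the first mark, which is carried by a single ranking. The second is spread over all pairs of rankings, and for typical metrics it becomes visible much earlier.

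Lemma 1 also shows that monotonicity with respect to a metric is a stronger assumption than it may appear. The Plackett–Luce model with weights $3,2,1$ gives probabilities $1/12$ and $1/10$ to the mirror images $231$ and $312$. It is therefore monotone with respect to no metric, and our guarantees do not cover it.

Our vote counts remain exponential in $m$, as Theorem 3 shows they must when the metric is unknown. We leave open the logarithmic gap in Theorem 4. That theorem also uses a different rule for its upper bound, and it would be useful to have one simple rule that is optimal in both settings.

## Appendix

*Proof of Lemma 2.* We use the following consequence of Theorem 3.3 of Giné, Latała, and Zinn (2000) and the decoupling inequality of de la Peña and Montgomery-Smith (1995). It is obtained by bounding the operator norm by the Hilbert–Schmidt norm. Let $X,Y,X_1,\dots,X_n$ be i.i.d., and let $k_0$ be bounded and symmetric with $\mathbb E\,k_0(x,Y)=0$ for all $x$. There is an absolute constant $C_0$ such that, for $L\ge1$, with probability at least $1-C_0\exp(-L)$,
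$$\Big|\sum_{i<j}k_0(X_i,X_j)\Big|\le C_0\Big(Ln\sqrt{\mathbb E\,k_0(X,Y)^2}+L^{3/2}\sqrt{n\max_x\mathbb E\,k_0(x,Y)^2}+L^2\max|k_0|\Big). \tag{8}$$

Fix $a$ with $\Delta=\Delta(a)\ge\gamma\|f\|^2$. Let $k(x,y)$ be the number of points that the votes $x,y$ give to $e$, minus the number they give to $a$. Define
$$g(x)=\mathbb E\,k(x,Y)=f(x)-f(R_ax)+p(e)\mathbb I[x=e]-p(a)\mathbb I[x=a]$$
and $k_0(x,y)=k(x,y)-g(x)-g(y)+\Delta$. Then
$$S(e)-S(a)=\binom n2\Delta+(n-1)\sum_i(g(X_i)-\Delta)+\sum_{i<j}k_0(X_i,X_j). \tag{9}$$

Every entry of $p$ is at most $\|p\|$, so $|g|$ and $\Delta$ are at most $2\|p\|$. Also, $p(a)\le p(e)\le\|f\|+1/N\le2\|f\|$. This gives $\|g\|\le6\|f\|$ and $\mathbb E\,g(X)^2\le36\|p\|\|f\|^2$.

Next, $|k|\le2$ and $\mathbb E\,k(x,Y)^2\le4(p(x)+p(R_ax))$. It follows that
$$\max|k_0|=O(1),\qquad\max_x\mathbb E\,k_0(x,Y)^2=O(\|p\|),\qquad\mathbb E\,k_0(X,Y)^2=O(\|p\|^2).$$

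Take $L=\ln((C_0+2)N/\varepsilon)$. Since $\|f\|\le\|p\|$, the hypothesis gives $n\|p\|\ge L$ when $C$ is large. By Bernstein's inequality and (8), except with probability $\varepsilon/N$, the last two terms of (9) have total absolute value
$$O\big(n^{3/2}\sqrt{L\|p\|}\,\|f\|+nL\|p\|\big)=O(C^{-1/2})\cdot n^2\gamma\|f\|^2 .$$
For large $C$, this is smaller than the first term of (9). A union bound over $a$ completes the proof. ■ (Proof of Lemma 2)

**Lemma 5.** *Every map $R_\sigma$ has at most $(6/\sqrt m)^mN$ fixed points. For large $m$, if $a$ moves $s\ge2$ points, then at most $m^{-s/3}N$ rankings are exceptional for $a$.*

*Proof.* We have $R_\sigma x=x$ exactly when $(\sigma^{-1}x)^2=e$. A permutation with square $e$ is specified by the smaller points of its two-cycles and their partners. There are thus at most $2^mm^{m/2}$ of them, and the first claim follows from $N\ge(m/3)^m$.

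Next, $R_ax=x^{-1}$ exactly when $xax^{-1}=a^{-1}$. The solutions form a coset of the centralizer of $a$. If $a$ has $n_i$ cycles of length $i$, their number is
$$(m-s)!\prod_{i\ge2}i^{n_i}n_i!\le(m-s)!\,m^{s/2}\le(3/\sqrt m)^sN.$$
The first inequality uses $i^{n_i}n_i!\le m^{n_i}$ and $\sum_{i\ge2}n_i\le s/2$. The second uses $m!/(m-s)!\ge(m!)^{s/m}\ge(m/3)^s$.

The other exceptional rankings are $e$, $R_ae$, and the fixed points of $R_a$. For large $m$, the total is at most $3(6/\sqrt m)^sN\le m^{-s/3}N$. ■ (Proof of Lemma 5)
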